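# Faithful Unweighted Subsampling for Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao and Wang (2019) approximate the full data maximum likelihood estimator (MLE) of softmax regression by a weighted subsample fit. For a binary response, local case-control sampling removes the weights and, given a consistent pilot, still targets the full data MLE when the model is wrong. We ask when an unweighted conditional likelihood can do this with three or more categories. With an intercept, continuous covariates and a generic pilot, uniform subsampling is the only such scheme that merely accepts or rejects rows. The obstacle disappears if each retained row carries a random subset of the categories. We characterize the subsampling probabilities that can then be used. We also give a formula for the least number of categories per row, which is never off by more than one and is exact under an explicit condition. Finally, we find the probabilities that keep the fewest rows when the number of categories per row is two or unrestricted, and for other limits when the largest category probability is small enough or large enough. The main tool is a coupling lemma for pairwise independent events.

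**Keywords** Massive data · Model misspecification · Pairwise independence · Softmax regression · Subsampling

## 1 Introduction

When a data set is too large for iterative fitting, a common remedy is to fit the model to a subsample. Selection that looks at the responses gives a more informative subsample, but the fit must then be corrected. Inverse probability weighting makes this correction without assuming the model. Conditional likelihood needs no weights and allows categories to be discarded along with rows, but it is derived from the model.

For logistic regression, Fithian and Hastie (2014) showed that local case-control sampling gives an unweighted fit that is consistent under misspecification, provided the pilot is. Wang (2019) developed unweighted estimation for optimal subsamples. Yao and Wang (2019) derived optimal probabilities for weighted softmax regression and asked whether the unweighted method extends to it. Under a correct model, Han et al (2020) and Wang and Kim (2022) answered this with conditional likelihood. Han et al (2020) also found that their estimator is biased under misspecification when there are more than two categories. Shen et al (2021) extended local case-control sampling by restoring the weights.

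Sampling of categories goes back to McFadden (1978), and its efficiency was studied by Lemp and Kockelman (2012) and Ma and Collins (2018). Olmin et al (2024) showed that independent draws from the model give an expected gradient proportional to the full gradient. Wang and Li (2026) obtained sharp Loewner-order bounds on the covariance of sparse unbiased random probability vectors. Such vectors appear here too, but their second moments are prescribed exactly.

We ask which subsampling probabilities allow an unweighted fit to target the full data MLE whatever the data are, and how many categories a retained row must carry. We show that, for a generic pilot, this requirement is equivalent to one matrix identity. We determine when the identity can be satisfied. We then determine the least number of categories within one, and exactly under an explicit condition. Section 2 contains the setup and these results, together with optimal probabilities. Section 3 gives examples, Section 4 lists open questions, and the appendix contains the proofs.

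## 2 Model setup and faithful subsampling

For a response $y\in\{0,\dots,K\}$ and a covariate $\mathbf x\in\mathbb R^d$, the softmax model has category probabilities

$$p_k(\mathbf x,\boldsymbol\beta)=\frac{e^{\mathbf x^{\rm T}\boldsymbol\beta_k}}{\sum_{l=0}^K e^{\mathbf x^{\rm T}\boldsymbol\beta_l}},\qquad \boldsymbol\beta_0=\mathbf 0. \tag{1}$$

Let $\mathbf e_0,\dots,\mathbf e_K$ be the unit vectors of $\mathbb R^{K+1}$. For a probability vector $\mathbf v$, put

$$\boldsymbol\Phi(\mathbf v)={\rm diag}(\mathbf v)-\mathbf v\mathbf v^{\rm T}=\sum_{j<k}v_jv_k(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^{\rm T}.$$

A superscript $\circ$ deletes coordinate $0$ of a vector, or row and column $0$ of a matrix. The average log-likelihood of the full data $(\mathbf x_i,y_i)$, $i\le N$, has maximizer $\hat{\boldsymbol\beta}_{\rm full}$ and negative Hessian

$$\mathbf M_N(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\boldsymbol\Phi^\circ\{\mathbf p(\mathbf x_i,\boldsymbol\beta)\}\otimes\mathbf x_i\mathbf x_i^{\rm T}.$$

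Fix a pilot $\tilde{\boldsymbol\beta}$, and write $\mathbf p=\mathbf p(\mathbf x,\tilde{\boldsymbol\beta})$ for a given row. A *rule* for this row is a measure $\nu$ on probability vectors such that

$$a_k=p_k^{-1}\int v_k\,d\nu\le1,\qquad k=0,\dots,K.$$

If the response is $k$, the row is kept with probability $a_k$. It then receives a vector $\mathbf v$ drawn from $v_k\,\nu(d\mathbf v)/(a_kp_k)$. Rows are treated independently, and $\hat{\boldsymbol\beta}_{\rm sub}$ maximizes the unweighted objective

$$\ell_s(\boldsymbol\beta)=\sum_{i\ {\rm kept}}\log\frac{v_{i,y_i}\exp\{\mathbf x_i^{\rm T}(\boldsymbol\beta_{y_i}-\tilde{\boldsymbol\beta}_{y_i})\}}{\sum_{k}v_{i,k}\exp\{\mathbf x_i^{\rm T}(\boldsymbol\beta_k-\tilde{\boldsymbol\beta}_k)\}}. \tag{2}$$

Only categories with $v_{i,k}>0$ enter (2). The *width* of a rule is the least $m$ such that $\nu$-almost every $\mathbf v$ has at most $m$ nonzero entries. The total mass of $\nu$ is $\bar a=\sum_ka_kp_k$, which is the probability of keeping the row when the response follows $\mathbf p$.

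This form covers every sampled conditional likelihood. Suppose that a row with response $k$ is kept together with an auxiliary outcome $z$, such as a set of categories, with density $\rho_k(z)$. The likelihood of the response given $z$ is then the ratio in (2), with $v_k\propto p_k\rho_k(z)$. A rule is *plain* if it has no auxiliary outcome, so that $\nu$ is concentrated at $v_k=a_kp_k/\bar a$. The estimators of Han et al (2020) and Wang and Kim (2022) use plain rules.

A *scheme* assigns a rule to every $\mathbf x$. We exclude the trivial schemes, for which (2) is always almost surely constant. A scheme is *faithful* if it has the following property: for every finitely supported distribution of $(\mathbf x,y)$ whose expected log-likelihood is maximized at $\tilde{\boldsymbol\beta}$, the expectation of (2) is also maximized at $\tilde{\boldsymbol\beta}$. The distribution need not follow (1).

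**Assumption 1** *The first coordinate of $\mathbf x$ is $1$, and the others range over a convex set with nonempty interior in $\mathbb R^{d-1}$, $d\ge2$. The slope parts of the vectors $\tilde{\boldsymbol\beta}_j+\tilde{\boldsymbol\beta}_k$, $0\le j<k\le K$, are distinct.*

The second condition holds for almost every pilot.

**Theorem 1** *A scheme is faithful if, for one constant $\gamma>0$, its rule at every $\mathbf x$ satisfies*

$$\int\boldsymbol\Phi(\mathbf v)\,d\nu=\gamma^{-1}\boldsymbol\Phi(\mathbf p). \tag{3}$$

*Under Assumption 1 the converse holds. If $K\ge2$, the only plain rule satisfying (3) has $a_0=\dots=a_K=1/\gamma$.*

*Remark 1* Thus, under Assumption 1, local case-control sampling has no plain extension to $K\ge2$. In particular, the A- and L-optimal probabilities of Yao and Wang (2019), with their pilot quantities held fixed, do not give a faithful plain scheme.

We call a rule satisfying (3) *$\gamma$-faithful*. The next result shows that $\gamma$ is the variance inflation factor. It treats the covariates and the pilot as given sequences, with $K$ and $d$ fixed.

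**Assumption 2** *The $\|\mathbf x_i\|$ and $\|\tilde{\boldsymbol\beta}\|$ are bounded, and the eigenvalues of $N^{-1}\sum_i\mathbf x_i\mathbf x_i^{\rm T}$ are bounded away from zero. Every row uses a $\gamma$-faithful rule with $\max_k\gamma a_k\le C$ for a constant $C$, and $n=N/\gamma\to\infty$.*

**Theorem 2** *Let Assumption 2 hold.*

*(i) For any given responses such that $\boldsymbol\Delta=\hat{\boldsymbol\beta}_{\rm full}-\tilde{\boldsymbol\beta}\to\mathbf 0$,*

$$\hat{\boldsymbol\beta}_{\rm sub}-\hat{\boldsymbol\beta}_{\rm full}=\mathbf H_N^{-1}\mathbf Z_N+\{\mathbf H_N^{-1}\mathbf M_N(\hat{\boldsymbol\beta}_{\rm full})-\mathbf I\}\boldsymbol\Delta+O_P(n^{-1}+\|\boldsymbol\Delta\|^2). \tag{4}$$

*Here $\mathbf Z_N$ has mean zero and covariance $O(n^{-1})$. The matrix $\mathbf H_N$ is the expected negative Hessian of $\ell_s/n$ at $\tilde{\boldsymbol\beta}$, and its inverse is bounded.*

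*(ii) Suppose that the responses are independent and follow (1) with parameter $\boldsymbol\beta^\dagger$. If $\tilde{\boldsymbol\beta}\to\boldsymbol\beta^\dagger$ and $\mathbf M_N(\boldsymbol\beta^\dagger)\to\mathbf M$, then*

$$\sqrt{N/\gamma}\,(\hat{\boldsymbol\beta}_{\rm sub}-\boldsymbol\beta^\dagger)\xrightarrow{D}\mathbb N(\mathbf 0,\mathbf M^{-1}). \tag{5}$$

Our main theorem says which acceptance probabilities can be made faithful, and with how many categories.

**Theorem 3** *Let $\mathbf p$ be a positive probability vector, $a_0,\dots,a_K\in(0,1]$ and $\gamma>0$.*

*(i) A $\gamma$-faithful rule with these acceptance probabilities exists if and only if*

$$\gamma\,{\rm diag}(a_0p_0,\dots,a_Kp_K)\succeq\boldsymbol\Phi(\mathbf p). \tag{6}$$

*(ii) If (6) holds, the numbers $t_k=p_k/(\gamma a_k-1+p_k)$ are positive and finite. Let $m^*$ be the least integer $m\ge2$ such that*

$$\sum_{k=0}^K\frac{t_k}{t_k+m-1}\le1. \tag{7}$$

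*The smallest width of such a rule is $m^*$ or $m^*+1$.*

*(iii) The smallest width is $m^*$ if $m^*=2$ or $\max_kt_k\le1-1/m^*$.*

*Remark 2* The information matrix of the plain rule has the quadratic form $\mathbf f\mapsto\min_c\sum_ka_kp_k(f_k-c)^2$. Hence (6) says exactly that the plain rule retains at least a fraction $1/\gamma$ of the information in every direction. Whenever a plain rule has this guarantee, a faithful rule has it with the same acceptance probabilities.

The proof writes a matrix as a sum of sparse nonnegative rank-one terms. This is a nonnegative version of the factor width of Boman et al (2005), who characterized width two. The necessity of (7) is a standard Cauchy–Schwarz argument. For sufficiency we prove the following lemma.

**Lemma 1** *Let $t_1,\dots,t_L\in[0,1]$ and let $r$ be an integer. If $\sum_kt_k\le r$, there are pairwise independent ${\rm Bernoulli}(t_k)$ variables $\xi_k$ with $\sum_k\xi_k\le r+1$ almost surely. If $\sum_kt_k\ge r$, there are such variables with $\sum_k\xi_k\ge r-1$ almost surely.*

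The case of equal $t_k$, and the case in which at least one event must occur, are covered by Boros and Prékopa (1989) and Ramachandra and Natarajan (2023). We are not aware of an earlier general statement.

We now optimize the acceptance probabilities. By (5), all $\gamma$-faithful schemes satisfying Assumption 2 have the same asymptotic variance under the model. Minimizing $\bar a$ row by row therefore serves the A-, L- and D-criteria at once, for every covariate distribution. Write $p_*=\max_kp_k$.

**Theorem 4** *Let $\mathbf p$ be a positive probability vector and $\gamma>1$.*

*(i) Every $\gamma$-faithful rule of width at most $m$ satisfies*

$$\gamma\bar a\ge\frac m{m-1}\,(1-\|\mathbf p\|^2). \tag{8}$$

*Suppose that $\gamma\ge m/(m-1)$, and that $m=2$ or $p_*\le1/(m+1)$. Then equality is attained by a rule in which every $\mathbf v$ is uniform on $m$ categories and*

$$a_k=\frac{m(1-p_k)}{(m-1)\gamma}. \tag{9}$$

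*(ii) With no limit on the width, the minimum of $\gamma\bar a$ is $1$ if $p_*\le1/2$. If $p_*>1/2$, put $\kappa=\min(\gamma,2p_*)$. The minimum is then $\kappa^2(1-p_*)/(\kappa-p_*)$, and it is attained with*

$$a_k=\frac{\kappa(1-p_*)}{\gamma(\kappa-p_*)}\ \text{ if }p_k=p_*,\qquad a_k=\frac\kappa\gamma\ \text{ otherwise}, \tag{10}$$

*by a rule of width at most $2+\lceil(1-p_*)/(\kappa-1)\rceil$.*

*Remark 3* The rule in (i) is a direct analogue of local case-control sampling. A row is accepted with probability proportional to $1-p_y$. An ordinary softmax model is fitted on the attached sets of categories, without weights or offsets, and the pilot is added to the result. For $m=2$, draw $J\sim\mathbf p$ and, if $J\ne y$, keep the pair $\{y,J\}$ with probability $2/\gamma$. This is a thinned form of the one-draw rule in Olmin et al (2024).

*Remark 4* The probabilities (10) are those of Han et al (2020). Part (ii) makes them faithful without keeping more rows. If $p_*\ge2/3$ and $\gamma\ge4/3$, three categories per row suffice, however large $K$ is.

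*Remark 5* A faithful rule saves the weights and most of the categories, but it does not beat weighting in variance. With $\mathbf D={\rm diag}(a_kp_k)$, condition (6) gives $\boldsymbol\Phi\mathbf D^{-1}\boldsymbol\Phi\preceq\gamma\boldsymbol\Phi$. Under the model, the left side is the covariance of the weighted residual that uses the same rows and all categories.

Algorithm 1 collects the steps.

---

**Algorithm 1** Two-stage faithful subsampling

(1) Set aside a uniform sample of rows and compute $\tilde{\boldsymbol\beta}$ from it. Choose $\gamma>1$.

(2) For each remaining row, compute $\mathbf p$ and apply a $\gamma$-faithful rule, for example one from Theorem 4. Maximize (2).

---

Computing all the vectors $\mathbf p$ takes $O(NKd)$ time. A kept row of width $m$ contributes $O(m^2d^2)$ operations to each Hessian, instead of $O(K^2d^2)$. The width-two rules and the rule constructed for Theorem 3(i) are explicit. Rules that rely on Lemma 1 solve a finite linear program, and we do not give a fast sampler for them.

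## 3 Examples

The values in this section are evaluations of the formulas above. No simulation is involved.

**Case 1.** Keep every row, so that $a_k=1$, and let $2\le m\le K$. By Theorem 3, the least inflation factor at width $m$ is $\gamma=1+z/(m-1)$, where $z>0$ solves

$$\sum_k\frac{p_k}{z+mp_k}=1,$$

provided that $m=2$ or $p_*\le z$. Take ten categories of probability $1/20$ and ninety of probability $1/180$. Then

$$z=\tfrac12\Big\{1-m/18+\sqrt{1+(2m/45)^2}\Big\},$$

and the proviso holds for all $m\le90$. Table 1 compares this optimum with $m-1$ independent draws from $\mathbf p$, for which $\gamma=m/(m-1)$. The two rules have the same width, although repeated draws make the second use fewer categories on average.

Table 1: Percentage increase in variance, $100(\gamma-1)$, for Case 1.

| Width $m$ | 2 | 10 | 30 | 60 | 90 |
|---|---|---|---|---|---|
| Best faithful rule | 94.6 | 8.55 | 1.72 | 0.436 | 0.069 |
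| Independent draws | 100 | 11.1 | 3.45 | 1.69 | 1.12 |

**Case 2.** Take one category of probability $0.8$ and one hundred of probability $0.002$, with $\gamma\ge2$. Uniform subsampling has $\gamma\bar a=1$ and width $101$. The best faithful rule of width two has $\gamma\bar a=0.7192$. Width three gives $\gamma\bar a=0.64$, and no larger width improves on this.

**Case 3.** The value $m^*+1$ in Theorem 3 does occur. Let $\mathbf p$ be uniform on four categories, $\gamma=5/4$ and $(a_0,\dots,a_3)=(1,5/6,1,5/6)$. For $m=3$ the terms of (7) are $\mathbf b=(0.2,0.3,0.2,0.3)$, so $m^*=3$.

A rule of width three would give equality in (15) below. This would produce a measure on three-element sets under which each pair $\{j,k\}$ is covered with mass $b_jb_k$. Each such set contains exactly one of $\{0,2\}$ and $\{1,3\}$, and exactly one of $\{0,1\}$ and $\{2,3\}$. The total mass would thus be both $0.13$ and $0.12$. Hence width four is needed.

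## 4 Summary and future work

With three or more categories and a generic pilot, an unweighted conditional likelihood cannot be faithful under nonuniform selection of rows alone. Sampling categories as well makes it possible. Condition (6) identifies the usable acceptance probabilities, and (7) gives the required width within one, and exactly under the condition of Theorem 3(iii). Our lower bounds concern $\gamma$-faithful rules and estimators of the form (2).

Three questions remain. 1) For $3\le m\le K$ and $\gamma\ge2$, Theorem 4 gives the fewest rows when $p_*\le1/(m+1)$ or $p_*\ge(m-1)/(2m-3)$. The intermediate range is open. 2) An efficient sampler for Lemma 1 would make the wider optimal rules practical. 3) Under misspecification, the pilot error enters (4) at first order, as it does in the binary case. It would be useful to know which faithful rule makes this term smallest.

## Appendix: Proofs

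*Proof* (**Theorem 1**) Let $\boldsymbol\Gamma(\mathbf x)=\int\boldsymbol\Phi(\mathbf v)\,d\nu$. Column $k$ of $\boldsymbol\Phi(\mathbf v)$ is $v_k(\mathbf e_k-\mathbf v)$. At $\tilde{\boldsymbol\beta}$, a row $(\mathbf x,y)$ therefore contributes

$$\mathbf h(\mathbf x,y)=p_y^{-1}\{\boldsymbol\Phi(\mathbf p)\mathbf e_y\}^\circ\otimes\mathbf x,\qquad \mathbf g(\mathbf x,y)=p_y^{-1}\{\boldsymbol\Gamma(\mathbf x)\mathbf e_y\}^\circ\otimes\mathbf x \tag{11}$$

to the full gradient and to the expected gradient of (2), respectively. Both objectives are concave. Faithfulness thus means that $\mathbb E\mathbf h=\mathbf 0$ implies $\mathbb E\mathbf g=\mathbf 0$. Under (3) we have $\mathbf g=\mathbf h/\gamma$, which proves the first claim.

Conversely, let the scheme be faithful. Both $\mathbf h$ and $\mathbf g$ have mean zero when $\mathbf x$ is fixed and $y\sim\mathbf p$. Any finitely supported signed measure can be made positive by adding multiples of these distributions. Hence every linear relation among values of $\mathbf h$ also holds for $\mathbf g$, and $\mathbf g=\mathbf A\mathbf h$ for a fixed matrix $\mathbf A$. Since $\boldsymbol\Phi^\circ(\mathbf p)$ is invertible, (11) gives

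$$\mathbf A(\mathbf f\otimes\mathbf x)=\{\mathbf B(\mathbf x)\mathbf f\}\otimes\mathbf x\quad\text{for all }\mathbf f\in\mathbb R^K,\qquad \mathbf B(\mathbf x)=\boldsymbol\Gamma^\circ(\mathbf x)\boldsymbol\Phi^\circ(\mathbf p)^{-1}.$$

Distinct covariates $\mathbf x$ and $\mathbf x'$ are linearly independent, because their first coordinates are $1$. Applying the identity at $\mathbf x$, at $\mathbf x'$ and at their midpoint shows that $\mathbf B(\mathbf x)=\mathbf B(\mathbf x')$. Call this constant matrix $\mathbf B$.

Now $\mathbf B\boldsymbol\Phi^\circ(\mathbf p)$ is symmetric for every $\mathbf x$. Up to a common factor, the products $p_jp_k$ are the functions $\exp\{\mathbf x^{\rm T}(\tilde{\boldsymbol\beta}_j+\tilde{\boldsymbol\beta}_k)\}$. These are linearly independent by Assumption 1. Hence $\mathbf B\mathbf f\mathbf f^{\rm T}$ is symmetric for each $\mathbf f=(\mathbf e_j-\mathbf e_k)^\circ$, so each such $\mathbf f$ is an eigenvector of $\mathbf B$. These vectors include the coordinate vectors and their differences, so $\mathbf B=c\mathbf I$.

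The rows of $\boldsymbol\Gamma$ and $\boldsymbol\Phi$ sum to zero, and therefore $\boldsymbol\Gamma=c\boldsymbol\Phi(\mathbf p)$. Since the scheme is not trivial, $c>0$. This is (3).

For a plain rule, the off-diagonal entries of (3) read $a_ja_k=\bar a/\gamma>0$ for all $j\ne k$. With at least three categories, all $a_k$ must be equal, and then $a_k=1/\gamma$. ∎

*Proof* (**Theorem 2**) The expected number of kept rows is at most $Cn$. Each term of (2) has uniformly bounded derivatives of orders one to three. Thus the gradient and Hessian of $\ell_s/n$ at a nonrandom point have variances $O(n^{-1})$, and its third derivatives are $O_P(1)$ uniformly in $\boldsymbol\beta$.

(i) A row $(\mathbf x,y)$ contributes $(\gamma/p_y)\int v_y\boldsymbol\Phi^\circ(\mathbf v)\,d\nu\otimes\mathbf x\mathbf x^{\rm T}$ to $N\mathbf H_N$. For $k\ne y$, the Cauchy–Schwarz inequality and (3) give

$$\frac\gamma{p_y}\int v_y^2v_k\,d\nu\ge\frac\gamma{p_y}\,\frac{(\int v_yv_k\,d\nu)^2}{\int v_k\,d\nu}=\frac{p_yp_k}{\gamma a_k}.$$

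This is bounded away from zero by Assumption 2. Also,

$$\boldsymbol\Phi(\mathbf v)\succeq\sum_{k\ne y}v_yv_k(\mathbf e_y-\mathbf e_k)(\mathbf e_y-\mathbf e_k)^{\rm T},$$

and the vectors $(\mathbf e_y-\mathbf e_k)^\circ$ form a basis of $\mathbb R^K$. Hence $\mathbf H_N\succeq c\mathbf I$ for some $c>0$.

Let $\mathbf U$ be the gradient of $\ell_s/n$ at $\tilde{\boldsymbol\beta}$, and put $\mathbf Z_N=\mathbf U-\mathbb E\mathbf U$. By (11), $\mathbb E\mathbf U$ is the gradient of the average full data log-likelihood. It equals $\mathbf M_N(\hat{\boldsymbol\beta}_{\rm full})\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2)$. Put $\epsilon=n^{-1/2}+\|\boldsymbol\Delta\|$, so that $\mathbf U=O_P(\epsilon)$.

By Taylor's theorem, $\ell_s<\ell_s(\tilde{\boldsymbol\beta})$ on the sphere of radius $R\epsilon$ about $\tilde{\boldsymbol\beta}$, with probability arbitrarily close to one when $R$ and then $N$ are large. By concavity the maximizer lies inside this sphere, and it is unique because the Hessian is negative definite there. Expanding the score equation gives

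$$\hat{\boldsymbol\beta}_{\rm sub}-\tilde{\boldsymbol\beta}=\mathbf H_N^{-1}\mathbf U+O_P(\epsilon^2),$$

which is (4).

(ii) For a given row, put $\varrho_k=p_k(\mathbf x,\boldsymbol\beta^\dagger)/p_k$ and $v_k^\dagger=\varrho_kv_k/(\boldsymbol\varrho^{\rm T}\mathbf v)$. The row has response $k$, is kept and receives $\mathbf v$ with probability $v_k^\dagger(\boldsymbol\varrho^{\rm T}\mathbf v)\,\nu(d\mathbf v)$. Its score at $\boldsymbol\beta^\dagger$ is $(\mathbf e_y-\mathbf v^\dagger)^\circ\otimes\mathbf x$ if it is kept, and zero otherwise. This score has mean zero. Its covariance and the expected negative Hessian both equal

$$\int(\boldsymbol\varrho^{\rm T}\mathbf v)\,\boldsymbol\Phi^\circ(\mathbf v^\dagger)\,d\nu\otimes\mathbf x\mathbf x^{\rm T}.$$

We have $\varrho_k\to1$ uniformly and $\gamma\bar a\le C$. By (3), the sum of these matrices divided by $n$ tends to $\mathbf M$, which is positive definite by Assumption 2. The scores are bounded, so the Lindeberg–Feller theorem shows that their sum divided by $\sqrt n$ tends in distribution to $\mathbb N(\mathbf 0,\mathbf M)$. The localization argument of (i), centered at $\boldsymbol\beta^\dagger$, now gives (5). ∎

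*Proof* (**Lemma 1**) The second statement follows from the first by taking complements. For the first, we must show that $(t_k,t_jt_k)_{j<k}$ lies in the convex hull of the vectors $(\xi_k,\xi_j\xi_k)_{j<k}$, where $\boldsymbol\xi$ ranges over binary vectors with at most $r+1$ ones.

Let $Q$ be any polynomial of degree at most two with no squared terms. By the separation theorem, it suffices to find such a $\boldsymbol\xi$ with

$$Q(\boldsymbol\xi)\le\min\Big\{Q(\mathbf t):\mathbf t\in[0,1]^L,\ \sum_kt_k\le r\Big\}.$$

Let $\mathbf t$ now denote a minimizer with the fewest fractional coordinates. If it has none, we are done. Otherwise, fix its integer coordinates and reduce $L$ and $r$ accordingly. We may then assume that $\mathbf t\in(0,1)^L$. If $L\le r+1$, every binary vector is allowed, and independent rounding gives $\mathbb EQ(\boldsymbol\xi)=Q(\mathbf t)$. So assume that $L>r+1$.

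We claim that $\sum_kt_k=r$. Otherwise $Q$, which is affine in $t_1$ and has an interior minimum, would be constant in $t_1$. Setting $t_1=0$ would give a minimizer with fewer fractional coordinates. The claim follows, and the gradient of $Q$ at $\mathbf t$ is $c\mathbf 1$ for some $c$. Thus

$$Q(\mathbf t+\boldsymbol\delta)=Q(\mathbf t)+c\,\mathbf 1^{\rm T}\boldsymbol\delta+\tfrac12\boldsymbol\delta^{\rm T}\mathbf G\boldsymbol\delta,$$

where $\mathbf G$ is symmetric with zero diagonal.

Let $S$ minimize $Q(\mathbf 1_S)$ over sets of size $r+1$. Put

$$u_j=(1-t_j)I(j\in S),\qquad z_k=t_kI(k\notin S),\qquad \boldsymbol\delta=\mathbf 1_S-\mathbf t=\mathbf u-\mathbf z.$$

Let $s=\sum_kz_k>0$, so that $\sum_ju_j=s+1$. Exchanging $j\in S$ for $k\notin S$ cannot decrease $Q$, so

$$(\mathbf G\boldsymbol\delta)_k-(\mathbf G\boldsymbol\delta)_j-G_{jk}\ge0.$$

Multiplying by $u_jz_k$ and summing gives

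$$0\le\{(s+1)\mathbf z-s\mathbf u\}^{\rm T}\mathbf G\boldsymbol\delta-\mathbf u^{\rm T}\mathbf G\mathbf z=-s\,\boldsymbol\delta^{\rm T}\mathbf G\boldsymbol\delta-\mathbf z^{\rm T}\mathbf G\mathbf z. \tag{12}$$

The point $\mathbf t-\mathbf z$ is feasible, so

$$0\le Q(\mathbf t-\mathbf z)-Q(\mathbf t)=-cs+\tfrac12\mathbf z^{\rm T}\mathbf G\mathbf z. \tag{13}$$

By (12) and (13),

$$s\{Q(\mathbf 1_S)-Q(\mathbf t)\}=cs+\tfrac s2\,\boldsymbol\delta^{\rm T}\mathbf G\boldsymbol\delta\le cs-\tfrac12\mathbf z^{\rm T}\mathbf G\mathbf z\le0.$$

Hence $\boldsymbol\xi=\mathbf 1_S$ has the required property. ∎

**Lemma 2** *Let $\mathbf b$ be a positive probability vector and $m\ge2$. If $m=2$ or $\max_kb_k\le1/(m+1)$, there is a measure $\Pi$ on sets $S$ of size $m$ such that*

$$\Pi(j,k\in S)=b_jb_k\quad(j\ne k),\qquad \Pi(k\in S)=\frac{b_k(1-b_k)}{m-1}.$$

*Proof* For $m=2$, the first formula defines $\Pi$. Otherwise, apply the second part of Lemma 1 with $t_k=(m+1)b_k$ and $r=m+1$. It gives a random set $R$ with $|R|\ge m$ and $\mathbb P(j,k\in R)=(m+1)^2b_jb_k$. Define

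$$\Pi(S)=(m+1)^{-2}\,\mathbb E\bigg\{I(S\subseteq R)\binom{|R|-2}{m-2}^{-1}\bigg\}.$$

A pair in $R$ lies in exactly $\binom{|R|-2}{m-2}$ subsets of $R$ of size $m$, which gives the first formula. Summing it over $j\ne k$ gives the second. ∎

*Proof* (**Theorem 3**) Let $\mathbf T$ have off-diagonal entries $1$ and diagonal entries $\tau_k=(\gamma a_k-1+p_k)/p_k$. With $\mathbf P={\rm diag}(\mathbf p)$, a $\gamma$-faithful rule with the given acceptance probabilities satisfies

$$\gamma\int\mathbf v\mathbf v^{\rm T}d\nu=\gamma\,{\rm diag}(a_kp_k)-\boldsymbol\Phi(\mathbf p)=\mathbf P\mathbf T\mathbf P. \tag{14}$$

Conversely, suppose that a measure on probability vectors satisfies (14). Multiplying by $\mathbf 1$ gives $\int v_k\,d\nu=a_kp_k$, and (3) follows.

Call $\mathbf T=\int\mathbf w\mathbf w^{\rm T}d\mu$ an *$m$-factorization* if the vectors $\mathbf w$ are nonnegative and have at most $m$ nonzero entries. A rule of width at most $m$ gives one, with $\mathbf w=\mathbf P^{-1}\mathbf v$. In the other direction, discard $\mathbf w=\mathbf 0$ and place mass $\gamma^{-1}(\mathbf p^{\rm T}\mathbf w)^2\mu(d\mathbf w)$ at $\mathbf v=\mathbf P\mathbf w/(\mathbf p^{\rm T}\mathbf w)$. The two problems are therefore equivalent. Diagonal entries can be raised by adding multiples of $\mathbf e_k\mathbf e_k^{\rm T}$, so it is enough to achieve

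$$\int w_jw_k\,d\mu=1\quad(j\ne k),\qquad\int w_k^2\,d\mu\le\tau_k.$$

(i) Condition (6) means that $\mathbf T\succeq0$, so it is necessary by (14). Assume that it holds, and write $\mathbf T=\mathbf 1\mathbf 1^{\rm T}+{\rm diag}(\alpha_k)$ with $\alpha_k=\tau_k-1$. If all $\alpha_k\ge0$, this is already a factorization.

Otherwise, relabel so that $\alpha_0<0$. Testing $\mathbf T$ on $\mathbf e_0-\mathbf e_k$ gives $\alpha_k\ge-\alpha_0>0$ for $k\ge1$. Thus $\mathbf T^\circ$ is positive definite and has a factorization. The vector $\mathbf c=(\mathbf T^\circ)^{-1}\mathbf 1$ has positive entries

$$c_k=\frac{\alpha_k^{-1}}{1+\sum_{j\ge1}\alpha_j^{-1}},$$

and the Schur complement condition gives $\tau_0\ge\mathbf c^{\rm T}\mathbf 1$.

Extend any $m$-factorization of $\mathbf T^\circ$ by setting $w_0=\mathbf c^{\rm T}\mathbf w^\circ\ge0$. Then

$$\int w_0\mathbf w^\circ\,d\mu=\mathbf T^\circ\mathbf c=\mathbf 1,\qquad\int w_0^2\,d\mu=\mathbf c^{\rm T}\mathbf 1\le\tau_0.$$

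This gives an $(m+1)$-factorization of $\mathbf T$ and proves (i). We call this step *lifting*.

(ii) Since $\mathbf T\succeq0$ has nonzero off-diagonal entries, every $\tau_k$ is positive and the width is at least two. Note that $t_k=1/\tau_k$. The terms of (7) are $b_k=1/\{1+(m-1)\tau_k\}$. If $\mathbf w$ has at most $m$ nonzero entries, then

$$\Big(\sum_kb_kw_k\Big)^2\le m\sum_kb_k^2w_k^2. \tag{15}$$

For $\mathbf w\ne\mathbf 0$, equality requires $b_kw_k$ to be constant on a support of size exactly $m$. Integrating (15) over an $m$-factorization gives

$$\Big(\sum_kb_k\Big)^2\le\sum_kb_k^2\{1+(m-1)\tau_k\}=\sum_kb_k,$$

which is (7). Hence the width is at least $m^*$. By (i), it follows that $m^*\le K+1$.

Now take $m=m^*$, and note that $t_k\le mb_k$ whenever $t_k\le1$. If all $t_k\le1$, then $\sum_kt_k\le m$. Lemma 1 gives an $(m+1)$-factorization with $w_k=\xi_k/t_k$.

Otherwise, as in (i), we may assume that $t_0>1$ and $t_k<1$ for $k\ge1$. Then $b_0>1/m$, so

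$$\sum_{k\ge1}t_k\le m(1-b_0)<m-1.$$

Lemma 1 gives an $m$-factorization of $\mathbf T^\circ$, and lifting gives an $(m+1)$-factorization of $\mathbf T$.

(iii) Let $m=m^*$. If $m=K+1$, part (i) suffices, so assume that $m\le K$. We choose a probability vector $\mathbf b'\ge\mathbf b$ to which Lemma 2 applies. For $m=2$, normalize $\mathbf b$. Otherwise the hypothesis gives $b_k\le1/(m+1)$. Since $K+1\ge m+1$, the entries can be raised to sum to one without exceeding this bound.

Take $\Pi$ from Lemma 2 for $\mathbf b'$, and put $w_k=I(k\in S)/b_k'$. Then $\int w_jw_k\,d\Pi=1$ for $j\ne k$, and

$$\int w_k^2\,d\Pi=\frac{1-b_k'}{(m-1)b_k'}\le\frac{1-b_k}{(m-1)b_k}=\tau_k.$$

Thus an $m$-factorization exists. ∎

*Proof* (**Theorem 4**) (i) If $\mathbf v$ has at most $m$ nonzero entries, then ${\rm tr}\,\boldsymbol\Phi(\mathbf v)=1-\|\mathbf v\|^2\le(m-1)/m$. Taking traces in (3) gives (8).

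For attainment, take $\Pi$ from Lemma 2 with $\mathbf b=\mathbf p$, and give mass $m^2\Pi(S)/\gamma$ to $\mathbf v=\mathbf 1_S/m$. Then $\int v_jv_k\,d\nu=p_jp_k/\gamma$ for $j\ne k$, which is equivalent to (3). The second formula of Lemma 2 gives (9). These probabilities are at most one, and they give equality in (8).

(ii) By (6), every $\gamma$-faithful rule satisfies

$$\gamma\sum_ka_kp_kf_k^2\ge\mathbf f^{\rm T}\boldsymbol\Phi(\mathbf p)\mathbf f\quad\text{for all }\mathbf f. \tag{16}$$

If $p_*\le1/2$, the $p_k$ are the side lengths of a closed, possibly degenerate, polygon. So there are complex numbers $\omega_k$ of modulus one with $\sum_kp_k\omega_k=0$. Adding (16) for their real and imaginary parts gives $\gamma\bar a\ge1$. Uniform subsampling attains this bound.

Now let $p_0=p_*>1/2$, after relabeling. Put $\theta=p_*/(\kappa-p_*)\ge1$ and $A=\sum_{k\ge1}a_kp_k\le1-p_*$. Apply (16) with $f_0=1$ and $f_k=-\theta$ for $k\ge1$. Either $\theta=1$ or $\kappa=\gamma$, so

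$$\begin{aligned}
\gamma\bar a&\ge p_*(1-p_*)(1+\theta)^2-\gamma(\theta^2-1)A\\
&\ge(1-p_*)\{p_*(1+\theta)^2-\kappa(\theta^2-1)\}=\frac{\kappa^2(1-p_*)}{\kappa-p_*}.
\end{aligned}$$

The probabilities (10) lie in $(0,1]$ and give this value. For them, in the notation of the previous proof, $\alpha_k=(\kappa-1)/p_k$ for $k\ge1$. Put

$$\sigma=\sum_{k\ge1}\alpha_k^{-1}=\frac{1-p_*}{\kappa-1}.$$

Then

$$\tau_0=\frac{1-p_*}{\kappa-p_*}=\frac\sigma{1+\sigma}=\mathbf c^{\rm T}\mathbf 1,\qquad\sum_{k\ge1}t_k=\sum_{k\ge1}\frac1{1+\alpha_k}\le\sigma.$$

Lemma 1 gives a $(\lceil\sigma\rceil+1)$-factorization of $\mathbf T^\circ$. Lifting it gives a $\gamma$-faithful rule of width at most $\lceil\sigma\rceil+2$. ∎
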